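# Closeness at Every Diffusion Time Does Not Make Graph Scattering Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion scattering describes a graph signal by a cascade of diffusion wavelets. Gama, Ribeiro and Bruna proved that it is stable in a diffusion distance, with a constant that blows up as the spectral gap $\gamma$ closes. They asked for bounds that survive a vanishing gap, particularly on regular graphs, and for wavelets that are stable in the Gromov–Hausdorff distance.

We show that diffusion distances admit no such bounds, even when the two diffusions are compared at all times at once. For this strongest distance, the optimal Lipschitz constant is $\Theta(\log\log(1/\gamma))$, uniformly in depth. On simple graphs with at most $n$ nodes it is $\Theta(\log\log n)$. Moreover, there are simple regular graphs whose diffusions are arbitrarily close at every time, but whose scattering transforms stay a fixed distance apart under every matching of the nodes. This holds for every multiscale bank of spectral wavelets.

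## 1 Introduction

A scattering transform is a convolutional network with wavelet filters and a modulus nonlinearity (Mallat, 2012). Since nothing is trained, one can ask exactly which changes of the domain the architecture tolerates. Gama, Ribeiro & Bruna (2018), cited below as GRB, posed this question on graphs, using the diffusion wavelets of Coifman & Maggioni (2006). If two diffusion operators differ by $d$ in norm and have spectral gaps at least $\gamma$, they bound the change in the $k$-th layer by
$$O\big((d/\gamma)^{1/2}+k\,d\,\gamma^{-3/2}\big).$$

Large graphs often have small gaps. GRB suggest that the gap is the wrong parameter for regular graphs, and they list its removal as their first open problem. Their second is to reach Gromov–Hausdorff stability with other wavelets.

Part of the loss has a simple cause: wavelets look at all diffusion times, while the distance looks at one. The natural remedy is to assume $\|T^t-T'^t\|\le\delta$ for *every* $t>0$. Each diffusion wavelet then moves by at most $2\delta$, and wavelets at different scales are almost orthogonal. One would expect a bound independent of the gap.

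This paper has three goals: (i) to find the best stability bound under this all-time hypothesis, (ii) to attain it on simple regular graphs, and (iii) to decide whether a weaker modulus of continuity, or another wavelet family, removes the gap. For (i) we prove the bound $O(\delta\log\log(1/\gamma))$ at every depth (Theorem 5.3). For (ii) we show that the double logarithm is necessary (Theorem 5.4). Our main result answers (iii) negatively (Theorem 5.6). It rests on a construction of two filtrations whose conditional expectations are uniformly close, but whose martingale transforms are not (Proposition 4.4).

## 2 Related Work

Zou & Lerman (2018) established stability of graph scattering to spectral perturbations. Perlmutter et al. (2019) and Chew et al. (2022) extended the bounds of GRB to other wavelets and to measure spaces, with constants that still depend on the gap. Gama, Bruna & Ribeiro (2019) avoid the gap by passing to relative perturbations with a structural constraint. Koke & Kutyniok (2022) avoid it with constants that depend on the Lipschitz constants of the filters, which grow when coarse scales are added. All of these are upper bounds. Instability results are known for Euclidean deformations (Nicola & Trapasso, 2023; Getter & Trapasso, 2026). Heat flows on two graphs have been compared across all times by Hammond, Gur & Johnson (2013) in Frobenius norm, and by Koke et al. (2026) in operator norm.

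The closest mathematical precedent concerns nests, which are chains of orthogonal projections. Close nests are similar (Lance, 1981; Davidson, 2024), but by a theorem of Andersen (1980) they need not be unitarily equivalent. The logarithm of the number of scales in Theorems 5.3 and 5.4 is that of triangular truncation (Kwapień & Pełczyński, 1970). We use the classical tools for it, namely Rademacher–Menshov bisection and the Hilbert matrix.

These ideas do not give Theorem 5.6, because a diffusion must have nonnegative entries and a general rotation destroys this property. There we draw on the unboundedness of the 2-variation of normalized random walks (Taylor, 1972; Qian, 1998), the endpoint excluded from the inequality of Lépingle (1976). Passing from a filtration to a Markov operator is standard (Bendikov et al., 2014).

## 3 Problem Set-up

### 3.1 Diffusion Wavelets and Scattering

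Let $G$ be a connected undirected graph with nonnegative weight matrix $W$ and degree matrix $D$. Its lazy diffusion is $T=\frac12(I+D^{-1/2}WD^{-1/2})$. The spectrum lies in $[0,1]$, and the eigenvalue $1$ has a positive unit eigenvector $v$. The gap is one minus the second eigenvalue. Primes refer to a second graph $G'$ of the same size, and $\gamma$ is the smaller of the two gaps. A *simple* graph is unweighted and has no loops.

The diffusion wavelets are
$$\psi_0(\lambda)=1-\lambda,\qquad \psi_j(\lambda)=\lambda^{2^{j-1}}-\lambda^{2^j}\quad(j\ge1).$$
Put $\Psi x=(\psi_j(T)x)_{0\le j<J}$ and $Ux=\langle v,x\rangle$, and let $\rho$ be the pointwise modulus. The scattering transform of depth $m$ is
$$\Phi_G(x)=\big(U(\rho\Psi)^kx\big)_{0\le k<m}.$$
Throughout, $2\le m\le\infty$ is arbitrary, and both graphs use the same $J\le\infty$. Our upper bounds hold for every $J$. Our lower bounds assume that all scales with $2^j\le1/(2\gamma)$ are present, as they are for the cutoff recommended by GRB.

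**Definition 3.1.** A *multiscale bank* is a sequence $h=(h_j)_{j\ge0}$ of continuous real functions on $[0,1]$ such that
$$h_j(1)=0,\qquad \sum_jh_j^2\le1,\qquad a_h:=\limsup_{\lambda\uparrow1}\Big(\sum_jh_j(\lambda)^2\Big)^{1/2}>0.$$
Its scattering transform $\Phi^h_G$ uses the filters $h_j(T)$ in place of $\psi_j(T)$.

The last condition follows from any lower frame bound that is uniform over graphs. The definition covers diffusion wavelets, for which $a_h\ge\frac14$, and the tight wavelets $\sqrt{\psi_j}$ of Perlmutter et al. (2019). It also covers normalized dyadic spectral wavelets (Hammond, Vandergheynst & Gribonval, 2011) built on $I-T$.

### 3.2 Metrics on Graphs

With $\Pi$ ranging over permutation matrices, the distance of GRB at time $s$ and its all-time version are
$$\mathrm d_s(G,G')=\min_\Pi\|T^{2s}-\Pi^{\mathsf T}T'^{2s}\Pi\|,\qquad \mathrm d_*(G,G')=\min_\Pi\sup_{t>0}\|T^t-\Pi^{\mathsf T}T'^t\Pi\|.$$
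Their Gromov–Hausdorff distance $\mathrm d^{\rm GH}_s$ is the least uniform distortion, over bijections of the nodes, of the metric $\|T^s(\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}})\|$. Hence, for all $s>0$,
$$\mathrm d_s\le\mathrm d_*,\qquad \mathrm d_s^{\rm GH}\le\sqrt2\,\mathrm d_*.\tag{1}$$

### 3.3 Problem Statement

We measure the distance between representations by
$$\mathcal S(G,G')=\min_\Pi\ \sup_{\|x\|\le1}\|\Phi_G(x)-\Phi_{G'}(\Pi x)\|,$$
and define $\mathcal S_h$ likewise. A lower bound on $\mathcal S$ holds however the nodes are matched.

At a single time, the gap is needed for an elementary reason. Take two nodes with loops of weight $1-\gamma$ and an edge of weight $\gamma=2^{1-j}$, and let $G'$ have $2\gamma$ in place of $\gamma$. Then $\mathrm d_{1/2}=\gamma$. As $j\to\infty$, the $j$-th coefficient of the odd unit signal tends to $e^{-1}-e^{-2}$ on $G$ and to $e^{-2}-e^{-4}$ on $G'$. But $\mathrm d_*\to\frac14$, so the all-time distance detects this example. Our problem is whether $\mathrm d_*$ controls $\mathcal S$ in general.

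## 4 Hierarchical Diffusions

In this section and in the lower-bound proofs, the node set $\Omega$ carries the uniform probability, and norms and inner products refer to it. On a regular graph, after rescaling the signal accordingly, the first-order scattering coefficients are $\|h_j(T)x\|_1$. We call $T$ a *diffusion on* $\Omega$ if $2T-I$ is symmetric and stochastic.

Let $\mathcal F_0\subset\dots\subset\mathcal F_K$ be a filtration with $\mathcal F_0$ trivial and $\mathcal F_1$ nontrivial. Write $E_k$ for its conditional expectations, and set
$$Q_0=E_0,\qquad Q_k=E_k-E_{k-1},\qquad Q_{K+1}=I-E_K.$$
Given $1=\lambda_0>\lambda_1>\dots>\lambda_{K+1}=\frac12$, the *hierarchical diffusion* is $T=\sum_k\lambda_kQ_k$. Summation by parts gives
$$T^t=2^{-t}I+\sum_{k=0}^K(\lambda_k^t-\lambda_{k+1}^t)E_k,\tag{2}$$
which is a convex combination. In particular $T$ is a diffusion, with gap $\gamma_0=1-\lambda_1$.

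We first choose the $\lambda_k$ so that different levels excite different filters.

**Lemma 4.1.** Let $h$ be a multiscale bank and $0<a<a_h$. For every $K$ there are numbers $\lambda_k$ as above and disjoint finite sets $\mathcal J_2,\dots,\mathcal J_K$ such that $b_{kl}=(\sum_{j\in\mathcal J_k}h_j(\lambda_l)^2)^{1/2}$ satisfies
$$b_{kk}\ge a,\qquad\sum_{l:\,l\ne k}b_{kl}\le\frac a{100},\qquad\sum_{k:\,k\ne l}b_{kl}\le\frac a{100}.\tag{3}$$
For diffusion wavelets one may take
$$a=\tfrac14,\qquad\lambda_k=2^{-2^{-10(K+1-k)}}\ \ (k\ge1),\qquad\mathcal J_k=\{10(K+1-k)+1\}.\tag{4}$$

Under (4) we have $2^{-10K-1}\le\gamma_0\le2^{-10K}$, so every scale used satisfies $2^j\le1/(512\gamma_0)$.

Fix such a choice. Let $\phi_T(x)$ be the vector of coefficients $\|h_j(T)x\|_1$ with $j\in\bigcup_k\mathcal J_k$. For a second diffusion $T'$, put
$$\eta(\Pi)=\sup_{\|x\|\le1}\|\phi_T(x)-\phi_{T'}(\Pi x)\|.$$
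We write $\pi$ for the permutation with $\Pi\mathbf 1_Z=\mathbf 1_{\pi Z}$.

Next we prevent a relabelling from hiding a perturbation. Level $k\ge2$ is an *anchor* for a set $Z\in\mathcal F_{k-1}$ if $\mathcal F_k$ is generated by $\mathcal F_{k-1}$ and $z=\tau\mathbf 1_Z$, where $\tau$ is a fair sign independent of $\mathcal F_{k-1}$.

**Lemma 4.2.** Suppose that $T$ is hierarchical, level $k$ is an anchor for $Z$, and $T'z=\lambda_kz$. Then every permutation satisfies
$$\mathbb P(Z\triangle\pi Z)\le3\,(\eta(\Pi)/a)^2.$$

To remove the weights, we enlarge the node set. The *lift* of $T$ to $\Omega\times F$ acts as $T$ on functions of the first coordinate, and as $\frac12I$ on their orthogonal complement. The lift of a hierarchical diffusion is the hierarchical diffusion of the same filtration, viewed on $\Omega\times F$.

**Lemma 4.3.** Let $T,T'$ be diffusions on $\Omega$ with spectra in $[\frac12,1]$ and common gap $\gamma_0$, and let $0<\zeta\le\gamma_0/2$. There are a set $F$ with $|F|\le(4|\Omega|/\zeta)^6$ and connected simple regular graphs $G,G'$ of equal degree on $\Omega\times F$, with gaps within $\zeta$ of $\gamma_0$, such that
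$$\mathrm d_*(G,G')\le\sup_{t>0}\|T^t-T'^t\|+\frac{6\zeta}{\gamma_0},\qquad\mathcal S_h(G,G')\ge\min_\Pi\eta(\Pi)-e(\zeta).$$
Here $\eta$ is computed for the lifts. The error $e(\zeta)$ depends only on $\zeta$ and the chosen filters, and tends to $0$ with $\zeta$. Under (4), $e(\zeta)\le2^{10K}\zeta$.

The main construction is the following.

**Proposition 4.4.** For each odd $\ell\ge7$ there is a finite uniform probability space with two filtrations $(\mathcal F_k)$ and $(\mathcal F'_k)$, trivial at level $0$ and equal at the last level, with the following properties. There are a set $\mathcal K$ of levels $k\ge2$, independent fair signs $(r_k)_{k\in\mathcal K}$ and a unit vector $g$ such that

1. $\|E_k-E'_k\|\le\sqrt{8/\ell}$ for every $k$;
2. $Q_kr_k=r_k$ and $Q'_kg=0$ for every $k\in\mathcal K$;
3. $f=|\mathcal K|^{-1/2}\sum_{k\in\mathcal K}r_k$ satisfies $\langle f,g\rangle\ge0.09$.

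Thus the martingale transforms $\sum_{k\in\mathcal K}Q_k$ and $\sum_{k\in\mathcal K}Q'_k$ stay $0.09$ apart as $\ell\to\infty$.

The idea is to arrange a long sum of signs into an $\ell$-ary tree of blocks. The first filtration announces the sign multiplying a block when the block begins. The second occasionally announces the wrong sign, and retracts it when the block ends. It errs only on blocks whose $\ell$ sub-blocks agree in sign, and these carry about $\ell$ times the usual energy. Retractions can therefore carry a fixed share of the energy, although at any moment an error is outstanding with probability only $O(1/\ell)$. A stopping rule makes this bound hold conditionally on every history, as the operator norm requires.

## 5 Limits to the Stability of Graph Diffusion Scattering

### 5.1 Stability of Diffusion Wavelets

Write $\Lambda=\log_2\log_2(4/\gamma)\ge1$. The next two lemmas hold for arbitrary weighted graphs under any fixed matching of their nodes.

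**Lemma 5.1.** Let $\delta=\sup_{l\ge0}\|T^{2^l}-T'^{2^l}\|$ and $d=\|T-T'\|$. Then
$$\|\Psi-\Psi'\|\le\min\{82\Lambda\delta,\ 32d/\gamma\},\qquad\|vv^{\mathsf T}-v'v'^{\mathsf T}\|\le\min\{\delta,\ d/\gamma\}.$$

**Lemma 5.2.** At every depth,
$$\|\Phi_G(x)-\Phi_{G'}(x)\|\le\big(6\|\Psi-\Psi'\|+3\|vv^{\mathsf T}-v'v'^{\mathsf T}\|\big)\|x\|.$$

### 5.2 The Optimal Constant for Diffusion Scattering

Combining the lemmas at an optimal matching gives the upper bound.

**Theorem 5.3.** For all connected graphs $G,G'$ of equal size,
$$\mathcal S(G,G')\le\min\big\{500\,\Lambda\,\mathrm d_*(G,G'),\ \ 200\,\gamma^{-1}\mathrm d_{1/2}(G,G')\big\}.$$

The second bound removes the square root and the depth from the estimate of GRB for the modulus nonlinearity. Its factor $\gamma^{-1}$ is optimal by Section 3.3. The first bound is optimal as well.

**Theorem 5.4.** For every sufficiently large even $N$ there are connected simple regular graphs $G,G'$ of equal degree on $n$ nodes, with $\log n=\Theta(N)$ and $\log(1/\gamma)=\Theta(N)$, such that
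$$\mathcal S(G,G')\ge\frac{\ln N}{52}\,\mathrm d_*(G,G')>0.$$

The first nonzero eigenvalue of the normalized Laplacian of a connected simple graph is at least $1/(\text{diameter}\cdot\text{volume})$ (Chung, 1997, Lemma 1.9). Hence $\gamma\ge1/(2n^3)$, and the two theorems give the following.

**Corollary 5.5.** The least $L$ such that $\mathcal S\le L\,\mathrm d_*$ for all graphs with gaps at least $\gamma$ is $\Theta(\log\log(1/\gamma))$ as $\gamma\to0$. For simple graphs with at most $n$ nodes it is $\Theta(\log\log n)$. Both estimates are uniform in depth, and both remain true for simple regular graphs.

### 5.3 From Diffusion Wavelets to Arbitrary Wavelets

The perturbations in Theorem 5.4 are very small. They leave room for a gap-free Hölder bound, which would be natural given the square root in the estimate of GRB. Our main theorem excludes every bound of this kind.

**Theorem 5.6.** Let $h$ be a multiscale bank and $0<\delta<1$. There are connected simple regular graphs $G,G'$ of equal size and degree such that
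$$\mathrm d_*(G,G')\le\delta\qquad\text{and}\qquad\mathcal S_h(G,G')\ge a_h/500.$$
For diffusion wavelets, one can achieve $\mathrm d_*\le\delta$ and $\mathcal S\ge1/2000$ with at most $\exp\exp\exp(C\delta^{-2})$ nodes, where $C$ is absolute.

The proof uses finitely many first-order coefficients, so it also applies to every sufficiently long truncation of the bank. With (1), it gives the following.

**Corollary 5.7.** For no multiscale bank is there a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\mathcal S_h\le\omega(\mathrm d)$ on all connected simple regular graphs. Here $\mathrm d$ may be $\mathrm d_*$, any $\mathrm d_s$, any $\mathrm d_s^{\rm GH}$, or $\sup_s\mathrm d_s^{\rm GH}$.

## 6 Conclusions

The spectral gap cannot be removed from stability bounds in the diffusion or Gromov–Hausdorff distances of GRB. Neither regularity nor a different multiscale spectral bank changes this. Comparing diffusions at all times does reduce the price from $1/\gamma$ to exactly the order $\log\log(1/\gamma)$.

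The examples use worst-case signals on graphs of large degree, and they do not conflict with stability under relative perturbations. They are also necessarily huge. For diffusion wavelets and small $\delta$, Corollary 5.5 forces at least $\exp\exp(c/\delta)$ nodes in Theorem 5.6. We have not determined whether the least size is doubly or triply exponential.

## A Proof of Lemma 4.1

Put $\theta=a/(100(K+2))$ and proceed through $k=K,K-1,\dots,1$. Choose $j^*$ beyond all sets already chosen, with $\sum_{j>j^*}h_j(\lambda_l)^2\le\theta^2$ for all $l>k$. Each $h_j$ tends to $0$ at $1$, and $a<a_h$. So some $\lambda_k\in(\lambda_{k+1},1)$ satisfies
$$\sum_{j\le j^*}h_j(\lambda_k)^2\le\theta^2,\qquad\sum_{j>j^*}h_j(\lambda_k)^2>a^2.$$
Choose a finite $\mathcal J_k\subset(j^*,\infty)$ with $b_{kk}\ge a$. All off-diagonal $b_{kl}$ are at most $\theta$. Discarding $\mathcal J_1$ gives (3).

Under (4), $b_{k0}=0$, and for $l\ge1$ we have $b_{kl}=u(1-u)$ with $u=2^{-2^{10(l-k)}}$. Hence $b_{kk}=\frac14$ and $b_{kl}\le2^{-10|k-l|}$. The off-diagonal sums are at most $2/1023<1/400$. ∎

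## B Proof of Lemma 4.2

Put $Y=Z\setminus\pi Z$, $\mu=\mathbb P(Y)$, $y=z\mathbf 1_Y$ and $x=\Pi^{-1}y$. Then $\|x\|_1=\|x\|^2=\mu$. Since $|z|\le1$,
$$\|h_j(T')y\|_1\ge|\langle y,h_j(T')z\rangle|=|h_j(\lambda_k)|\,\mu.$$
The signal $x$ vanishes on $Z$, and only atoms inside $Z$ split at level $k$. So $Q_kx=0$. Each $Q_l$ has norm at most $2$ on $L^1$, whence
$$\|h_j(T)x\|_1\le2\mu\sum_{l\ne k}|h_j(\lambda_l)|.$$
Taking $\ell^2$ norms over $\mathcal J_k$ and using (3) gives $\eta(\Pi)\sqrt\mu\ge0.98\,a\mu$. Finally, $\mathbb P(Z\triangle\pi Z)=2\mu$. ∎

## C Proof of Lemma 4.3

We replace weighted edges by copies of a standard pseudorandom graph, the point–line incidence graph. Let $M=|\Omega|$, take a prime $p$ with $(2M/\zeta)^2\le p\le(4M/\zeta)^2$, and let $F=\mathbb F_p^3$.

Write $A=2T-I$. Put $w_{\omega\omega'}=\lfloor pA_{\omega\omega'}\rfloor$ off the diagonal, and choose the diagonal so that each row sums to $p$. Join $(\omega,a,b,c)$ to $(\omega',a',b',c')$ when
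$$c\ne c'\quad\text{and}\quad b+b'-aa'\in\{1,\dots,w_{\omega\omega'}\}\pmod p.$$
The resulting graph $G$ is simple and $p^2(p-1)$-regular. The $(\omega,\omega')$ block of its normalized adjacency is $p^{-1}\sum_{u=1}^{w_{\omega\omega'}}R_u\otimes C$. Here $C$ is the normalized adjacency of the complete graph on $\mathbb F_p$, and
$$(R_u\varphi)(a,b)=p^{-1}\sum_{a'}\varphi(a',u+aa'-b).$$

Expand in characters of $b$. On the zero frequency, $R_u$ takes the mean. It maps each frequency $\xi\ne0$ to $-\xi$, acting in the variable $a$ as $p^{-1/2}$ times a unitary matrix. Thus $R_u$ is within $p^{-1/2}$ of averaging, and $C$ is within $1/(p-1)\le p^{-1/2}$ of averaging. Rounding contributes at most $2M/p$ per row. Applying Schur's test to the block norms, we find that the lift $\tilde T$ satisfies
$$\|T_G-\tilde T\|\le p^{-1/2}+M/p\le\zeta.$$
Construct $G'$ in the same way. Weyl's inequality gives the claim about the gaps, and hence connectedness.

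All spectra lie in $[\frac14,1]$, so the resolvent integral for the logarithm gives $\|\log T_G-\log\tilde T\|\le4\zeta$. Both operators fix constants. On mean-zero functions, Duhamel's formula gives
$$\|T_G^t-\tilde T^t\|\le4\zeta\,te^{-\gamma_0t/2}\le3\zeta/\gamma_0.$$
This proves the bound on $\mathrm d_*$.

The bound on $\mathcal S_h$ holds with $e(\zeta)=2\sum_j\sup\|h_j(B)-h_j(B')\|$. The sum runs over $\bigcup_k\mathcal J_k$, and the supremum over symmetric matrices of any size with spectra in $[0,1]$ and $\|B-B'\|\le\zeta$. Polynomial approximation shows that $e(\zeta)\to0$. Under (4), the $j$-th supremum is at most $2^{j+1}\zeta$ and $j\le10K-9$. ∎

## D Proof of Proposition 4.4

**The variables.** Set
$$q=1/\ell,\qquad p=2^{1-\ell},\qquad H=2^{\ell-7},\qquad\kappa=pH=1/64.$$
Take the complete ordered $\ell$-ary tree of height $H$. Write $B\preceq A$ if $B$ is $A$ or a descendant of $A$, and write $|B|$ for the depth of $B$. Each node has a fair sign $\sigma_B$. Each internal node also has a coin $c_B\in\{0,1\}$ of mean $q$, realized by an $\ell$-sided die. All these variables are independent.

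Define *values* by $V_i=\sigma_i$ at leaves, and
$$V_B=\sigma_B\,\ell^{-1/2}\sum_{C\text{ child of }B}V_C.$$
Each $V_B$ is a normalized sum of an odd number of independent fair signs. So $V_B\ne0$, $\mathbb EV_B^2=1$ and $\mathbb EV_B^4\le3$. Hölder's inequality gives $(\mathbb E|V_B|)^2\ge\frac13$.

For leaves $i$, the products $r_i=\prod_{B\succeq i}\sigma_B$ are independent fair signs. Put
$$f_B=\ell^{-H/2}\sum_{\text{leaves }i\preceq B}r_i=\ell^{-|B|/2}\,V_B\prod_{A\succ B}\sigma_A,\qquad f=f_{\rm root}.$$
For internal $B$, let $u_B$ indicate that the values of all children of $B$ have the same sign. Then $\mathbb Eu_B=p$.

If $C$ is the $k$-th child of its parent, put $w_C=2^{k-\ell}$ when the values of its elder siblings all have the same sign, and $w_C=0$ otherwise. The condition is vacuous for $k\le2$. In all cases $\mathbb Ew_C\le2p$. For internal $B$ define
$$W_B=\sum_{C\succeq B,\ C\ne\rm root}w_C,\qquad\chi_B=u_B\mathbf 1_{\{W_B\le1\}},\qquad\epsilon_B=1-2c_B\chi_B,\qquad\sigma'_B=\epsilon_B\sigma_B.$$

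**The filtrations.** Traverse the tree depth first. Each internal node is opened at one step and closed at a later step, after its children. A leaf is opened and closed in a single step. Note two facts.

- $W_B$ depends only on signs of nodes closed before $B$ is opened.
- $\chi_B$ depends only on signs of nodes closed strictly before $B$ is closed. In particular it does not depend on $\sigma_A$ for any $A\succeq B$.

After step $k$, let $\xi_k$ list the signs and coins of the closed nodes, together with $\sigma_B$ for the open nodes. Let $\xi'_k$ be the same list with $\sigma'_B$ in place of $\sigma_B$ at the open nodes. These lists generate $\mathcal F_k$ and $\mathcal F'_k$. The second family is increasing, because $\sigma'_B$ can be recomputed from the closed nodes once $B$ is closed. The two families agree at the end.

Let $\mathcal K$ be the set of leaf steps. At the step $k$ of a leaf $i$, we have $Q_kr_i=r_i$.

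Fix a step, and condition on everything except the signs of the open nodes. These nodes form a path from the root. For open $B$, the factor $\epsilon_B$ then depends only on the open signs strictly below $B$. So $(\sigma_B)\mapsto(\sigma'_B)$ is a triangular bijection, and we obtain:

> (U) The signs $\sigma'_B$ of the open nodes are independent and fair. They are independent of all coins and of the signs of all nodes that are not open.

In particular, $\xi_k$ and $\xi'_k$ have the same law.

**Proof of property 1.** Drop the index $k$. If no node is open, then $\xi=\xi'$. Otherwise let $B_0\succ B_1\succ\cdots$ be the open nodes. The numbers $W_{B_s}$ are determined by $\xi$, start at $0$ and are nondecreasing. Let $e$ be the last index with $W_{B_e}\le1$.

For $s<e$, the event $u_{B_s}=1$ requires the elder siblings of $B_{s+1}$ to agree in sign, and its unopened younger siblings to match it. Hence $\mathbb E[u_{B_s}\mid\xi]\le w_{B_{s+1}}$. The coins of open nodes are independent of $\xi$ and of all signs, so
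$$\mathbb P(\xi\ne\xi'\mid\xi)\le q\sum_{s\le e}\mathbb E[u_{B_s}\mid\xi]\le q(W_{B_e}+1)\le2q.$$
For any function $\varphi$, equality of the laws gives
$$\mathbb E[\varphi(\xi')^2\mathbf 1_{\xi\ne\xi'}]=\mathbb E[\varphi(\xi)^2\mathbf 1_{\xi\ne\xi'}]\le2q\|\varphi(\xi)\|^2.$$
Therefore $\|\varphi(\xi)-\varphi(\xi')\|\le\sqrt{8q}\,\|\varphi(\xi)\|$. This bounds both $\|(I-E')E\|$ and $\|(I-E)E'\|$ by $\sqrt{8q}$. For orthogonal projections, the larger of these two norms equals $\|E-E'\|$.

**Proof of property 2.** From now on, sums over $A$ or $B$ run over internal nodes. Define
$$g_B=(q-c_B)\,\chi_Bf_B\prod_{A\succeq B}\epsilon_A,\qquad\hat g=\sum_Bg_B.$$
Suppose that step $k$ closes $B$. Both $\chi_B$ and
$$f_B\prod_{A\succeq B}\epsilon_A=\ell^{-(|B|+1)/2}\Big(\sum_{C\text{ child of }B}V_C\Big)\prod_{A\succeq B}\sigma'_A$$
are $\mathcal F'_{k-1}$-measurable. The coin $c_B$ is $\mathcal F'_k$-measurable, and by (U) it is independent of $\mathcal F'_{k-1}$. Hence $Q'_kg_B=g_B$. Such a step is not in $\mathcal K$, so $g=\hat g/\|\hat g\|$ has property 2. That $\hat g\neq0$ follows from (7) below.

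**Proof of property 3.** By orthogonality,
$$\|\hat g\|^2=q(1-q)\sum_B\mathbb E[\chi_Bf_B^2].\tag{5}$$
Put $\mu_B=\mathbb E[u_Bf_B^2]$. When $u_B=1$, we have $V_B^2=\ell^{-1}(\sum_C|V_C|)^2$, where $C$ runs over the children. The signs of the $V_C$ are independent of their moduli. Hence $\ell^{|B|}\mu_B\in[p\ell/3,\,p\ell]$. Summing over the $H$ depths gives
$$\kappa/3\le q\sum_B\mu_B\le\kappa.\tag{6}$$
The variable $W_B$ is independent of $u_Bf_B^2$, and Markov's inequality gives $\mathbb P(W_B>1)\le2\kappa$. Thus
$$\|\hat g\|^2\ge(1-q)(1-2\kappa)\kappa/3\ge1/256.\tag{7}$$

Now use the telescoping identity
$$\prod_{A\succ B}\epsilon_A=1+\sum_{A\succ B}(\epsilon_A-1)\prod_{B\prec C\prec A}\epsilon_C.$$
It yields
$$\hat g=\sum_B(q-c_B)\epsilon_B\chi_Bf_B-2\sum_Ac_A\chi_Ay_A,\qquad y_A=\sum_{B\prec A}(q-c_B)\chi_Bf_B\prod_{B\preceq C\prec A}\epsilon_C.$$
Flipping $\sigma_A$ negates $f_A$ and $y_A$, and leaves $\chi_A$, $\epsilon_A$ and $f-f_A$ unchanged. So in the inner product of $f$ with the term indexed by a node $A$, in either sum, we may replace $f$ by $f_A$. Also $\mathbb E[(q-c_B)(1-2c_B)]=2q(1-q)$, and $\chi_Af_Ay_A$ does not depend on $c_A$. With (5), this gives
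$$\langle f,\hat g\rangle=2\|\hat g\|^2-2q\sum_A\mathbb E[\chi_Af_Ay_A].\tag{8}$$

It remains to bound $y_A$. For a child $C$ of $A$, put $\Gamma_C=\sum_{B\preceq C}g_B$. Then $|y_A|=|\sum_C\Gamma_C|$, so $y_A^2\le\ell\sum_C\Gamma_C^2$.

All terms of $\Gamma_C$ share the factor $\sigma_C\prod_{D\succ C}\epsilon_D$, which disappears on squaring. Hence $\Gamma_C^2$ depends neither on $\sigma_C$ nor on the signs of the younger siblings of $C$. Averaging $u_A$ over these signs gives a function $\vartheta$ of the values of the elder siblings, with $\mathbb E\vartheta=p$.

In the primed filtration, $\vartheta$ is known before $C$ is opened. So the martingale differences $g_B$, $B\preceq C$, remain orthogonal under the weight $\vartheta$. Moreover $\vartheta$ is independent of $u_Bf_B^2$. Therefore
$$\mathbb E[u_A\Gamma_C^2]=\sum_{B\preceq C}\mathbb E[\vartheta g_B^2]\le qp\sum_{B\preceq C}\mu_B.$$
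Since $\chi_A\le u_A$ and $\ell q=1$, we get $\mathbb E[\chi_Ay_A^2]\le p\sum_{B\prec A}\mu_B$. Each $B$ has at most $H$ ancestors, so (6) gives
$$q\sum_A\mathbb E[\chi_Ay_A^2]\le\kappa^2.$$
Applying Cauchy–Schwarz in (8), and then (5) and (7), we conclude that
$$\langle f,g\rangle\ge2\|\hat g\|-\frac{2\kappa}{\sqrt{1-q}}\ge\frac18-\frac{2.2}{64}>0.09.\qquad∎$$

## E Proof of Lemma 5.1

Write $P_l=T^{2^l}$, $\psi_j=\psi_j(T)$ and $\Delta_j=\psi_j-\psi'_j$. For a set of scales $\mathcal I$, put $\Delta_{\mathcal I}x=(\Delta_jx)_{j\in\mathcal I}$. It suffices to treat $J=\infty$. The filters are nonnegative and sum to at most $1$, so $\|\Psi\|\le1$.

Letting $l\to\infty$ gives $\|vv^{\mathsf T}-v'v'^{\mathsf T}\|\le\delta$. This norm equals $\sin\angle(v,v')$, and $\gamma\sin\angle(v,v')\le\|(I-T')v\|\le d$. This proves the second claim.

**Two scales.** For $0\le i\le l$, put $R_{i,l}=(I-P_i)P_l$. We claim that
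$$\|R_{i,l}-R'_{i,l}\|\le12\cdot2^{i-l}\delta.\tag{9}$$
For $i=l$ this follows from $R_{l,l}=P_l-P_{l+1}$. For $i<l$, put $Z=P_{l-1}$ and $\alpha=2^{i-l+1}\le1$. The binomial series gives
$$R_{i,l}=Z(I-Z^\alpha)Z=\sum_{k\ge1}c_k\,Z(I-Z)^kZ,\qquad0\le c_k\le\alpha/k.$$
We have $\|Z(I-Z)^u\|\le1/(u+1)$. Replacing the factors one at a time shows that $Z(I-Z)^kZ$ differs from its primed version by at most
$$\delta\Big(\frac2{k+1}+\sum_{u=0}^{k-1}\frac1{(u+1)(k-u)}\Big)=\frac{2\delta}{k+1}\Big(1+\sum_{u=1}^k\frac1u\Big).$$
Summing against $\alpha/k$ gives $(2+\pi^2/3)\alpha\delta\le6\alpha\delta$, which proves (9).

**Bisection.** Fix a cut $l$, and set $R_{-1,l}=0$. Then
$$\Delta_jP'_l=\psi_j(P'_l-P_l)+\big[\psi_jP_l-\psi'_jP'_l\big]\qquad(j\le l),$$
$$\Delta_j(I-P'_l)=\psi_j(P_l-P'_l)+\big[\psi_j(I-P_l)-\psi'_j(I-P'_l)\big]\qquad(j>l).$$
In the first line $\psi_jP_l=R_{j,l}-R_{j-1,l}$, and in the second $\psi_j(I-P_l)=R_{l,j-1}-R_{l,j}$. By (9), the brackets have norms at most $18\cdot2^{j-l}\delta$ and $18\cdot2^{l+1-j}\delta$ respectively. Summing squares and using $\|\Psi\|\le1$ gives
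$$\|\Delta_{[0,l]}P'_l\|\le22\delta,\qquad\|\Delta_{(l,\infty)}(I-P'_l)\|\le22\delta.$$

Split an interval of scales $\mathcal I$ at $l$ into a lower part $\mathcal I_1$ and an upper part $\mathcal I_2$. Up to an error $22\sqrt2\,\delta\|x\|$, the vector $\Delta_{\mathcal I}x$ equals
$$\big(\Delta_{\mathcal I_1}(I-P'_l)x,\ \Delta_{\mathcal I_2}P'_lx\big).$$
Since $\|(I-P'_l)x\|^2+\|P'_lx\|^2\le\|x\|^2$, it follows that
$$\|\Delta_{\mathcal I}\|\le\max\{\|\Delta_{\mathcal I_1}\|,\|\Delta_{\mathcal I_2}\|\}+32\delta.$$
A single scale contributes at most $2\delta$. Repeated bisection gives $\|\Delta_{\mathcal I}\|\le(2+32\lceil\log_2|\mathcal I|\rceil)\delta$.

**Conclusion.** Let $l\ge0$ be least with $2^l\ge1/\gamma$. Then $l+1\le\log_2(4/\gamma)$, so $\|\Delta_{[0,l]}\|\le(34+32\Lambda)\delta$. Alternatively, $\|P_j-P'_j\|\le2^jd$ gives $\|\Delta_{[0,l]}\|\le8d/\gamma$.

For the remaining scales, put $B=P_l-vv^{\mathsf T}$. Then $\|B\|,\|B'\|\le\frac12$ and $\|B-B'\|\le\min\{2\delta,3d/\gamma\}$. For $j>l$ we have $\psi_j=B^r-B^{2r}$ with $r=2^{j-l-1}$. Hence
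$$\sum_{j>l}\|\Delta_j\|\le2\sum_{r\ge1}r2^{1-r}\|B-B'\|=8\|B-B'\|.$$
Adding the two ranges proves the lemma. ∎

## F Proof of Lemma 5.2

As in the energy decay arguments of Zou & Lerman (2018) and Perlmutter et al. (2019), we use that hidden layers are nonnegative. Since $\psi_j\le\frac14$ for $j\ge1$,
$$\sum_j\psi_j(\lambda)^2\le(1-\lambda)^2+\lambda/4\le1-\tfrac34\lambda.$$
If $u\ge0$, then $\langle u,Tu\rangle\ge\frac12\|u\|^2$, and so $\|\Psi u\|^2\le\frac58\|u\|^2$.

Let $\|x\|=1$, $u_k=(\rho\Psi)^kx$ and $u'_k=(\rho\Psi')^kx$. Then $\|u'_k\|^2\le(5/8)^{k-1}$ for $k\ge1$. Therefore $\sum_{k\ge0}\|u'_k\|\le6$ and $\sum_{k\ge0}\|u'_k\|^2\le4$. Define
$$F_k^2=\|u_k-u'_k\|^2+\sum_{i<k}\|U(u_i-u'_i)\|^2.$$
We have $\|\Psi w\|^2+\|Uw\|^2\le\|w\|^2$ for every $w$, and
$$\|u_{k+1}-u'_{k+1}\|\le\|\Psi(u_k-u'_k)\|+\|\Psi-\Psi'\|\|u'_k\|.$$
Minkowski's inequality gives $F_{k+1}\le F_k+\|\Psi-\Psi'\|\|u'_k\|$. Since $F_0=0$, every $F_k$ is at most $6\|\Psi-\Psi'\|$.

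The remaining terms $(U-U')u'_k$ have total norm at most $2\|v-v'\|$. Since $\langle v,v'\rangle\ge0$, we have $\|v-v'\|\le\sqrt2\,\|vv^{\mathsf T}-v'v'^{\mathsf T}\|$. ∎

## G Proof of Theorem 5.4

Reveal independent fair signs $r_0,\dots,r_N$ at levels $1,\dots,N+1$. Then append anchors for $Z_i=\{r_i=1\}$, $1\le i\le N$. Thus $K=2N+1$ and $|\Omega|=2^K$. Let $T$ be the hierarchical diffusion with parameters (4).

Define $X$ on $\mathcal R=\operatorname{span}(r_1,\dots,r_N)$ by the matrix
$$X_{ik}=\frac{(-1)^i}{|i-k|}\ \text{ if }i-k\text{ is odd},\qquad X_{ik}=0\ \text{ otherwise},$$
and set $X=0$ on $\mathcal R^\perp$. It is antisymmetric, and $\|X\|\le N$. Put
$$\varepsilon=2^{-20K},\qquad T'=e^{\varepsilon X}Te^{-\varepsilon X}.$$

**The diffusions are close.** Each $E_k$ acts on $\mathcal R$ as the projection onto an initial segment of coordinates. So $\|[X,E_k]\|$ is the norm of an off-diagonal corner of $X$. The entries of that corner are dominated in modulus by those of the Hilbert matrix $(1/(u+w-1))_{u,w\ge1}$, which has norm $\pi$. By (2),
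$$\|T^t-T'^t\|\le\varepsilon\|[X,T^t]\|\le\pi\varepsilon\qquad(t>0).$$
The entries of $2T-I$ are at least $2\gamma_0/|\Omega|\ge2^{-11K}>2\pi\varepsilon$. Also $T'$ is symmetric and fixes constants. Hence $T'$ is a diffusion.

Lifting preserves this description of $T$ and $T'$, so everything below also holds on any $\Omega\times F$.

**The coefficients move.** Let $f=N^{-1/2}\sum_{i=1}^Nr_i$. Fix $i\ge1$, and let $\psi$ be the wavelet that (4) assigns to the level of $r_i$. Write $\psi(T)r_k=\beta_kr_k$. Then $\beta_i=\frac14$ and $\sum_{k\ne i}|\beta_k|\le\frac1{400}$, so $r_i\,\psi(T)f\ge N^{-1/2}/5$ pointwise.

The function $(\psi(T')-\psi(T))f$ lies in $\mathcal R$ and has norm at most $2\varepsilon N$. Its supremum norm is therefore at most $2\varepsilon N^{3/2}$. So $\psi(T')f$ also has the sign of $r_i$, and Taylor's formula gives
$$\|\psi(T')f\|_1-\|\psi(T)f\|_1=\langle(\psi(T')-\psi(T))f,r_i\rangle=\frac{\varepsilon}{\sqrt N}\sum_kX_{ik}(\beta_k-\beta_i)+\theta_i,$$
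with $|\theta_i|\le2\varepsilon^2N^2$. The nonzero terms of the sum have a common sign, and $|\beta_k-\beta_i|\ge\frac15$ for $k\ne i$. Moreover $\sum_k|X_{ik}|\ge\frac12\ln(N/2)$. Thus, on these $N$ coordinates and for large $N$,
$$\|\phi_T(f)-\phi_{T'}(f)\|\ge\tfrac\varepsilon{10}\ln(N/2)-2\varepsilon^2N^{5/2}\ge\tfrac\varepsilon{11}\ln N.$$

**No matching helps.** Fix $\Pi$ and write $\eta=\eta(\Pi)$. The anchor functions are orthogonal to $\mathcal R$, so Lemma 4.2 applies to them. It gives $\|\Pi r_i-r_i\|_1\le96\eta^2$, whence $\|\Pi^{-1}f-f\|_1\le96\sqrt N\eta^2$.

Each $\psi_j(T)$ has norm at most $2$ on $L^1$. Testing with $x=\Pi^{-1}f$ on the same $N$ coordinates yields
$$\eta+192N\eta^2\ge\tfrac\varepsilon{11}\ln N.$$
Since $\varepsilon N\ln N\to0$, we get $\eta\ge\frac\varepsilon{12}\ln N$ for large $N$.

Apply Lemma 4.3 with $\zeta=2^{-40K}$. Both error terms are $o(\varepsilon)$, so $\mathrm d_*\le4\varepsilon$ and $\mathcal S\ge\frac\varepsilon{13}\ln N$. Also $\mathrm d_*>0$, since otherwise $\mathcal S=0$. Finally, $2^K\le n\le2^{300K}$ and $\log_2(1/\gamma)=10K+O(1)$. ∎

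## H Proof of Theorem 5.6

Let $\ell$ be the least odd integer with $\ell\ge32/\delta^2$, and apply Proposition 4.4. Append the same anchors to both filtrations, one for each of the finitely many distinct sets $Z_s=\{f>s\}$, $s\in\mathbb R$. Let $K$ be the total number of levels.

Choose parameters by Lemma 4.1 with $a=0.9a_h$, and let $T,T'$ be the two hierarchical diffusions. By (2) and property 1,
$$\sup_{t>0}\|T^t-T'^t\|\le\max_k\|E_k-E'_k\|\le\delta/2.$$
We show that $\eta=\eta(\Pi)\ge a/300$ for every permutation of every lift.

The anchor functions are eigenvectors of both $T$ and $T'$ with the same eigenvalues, so Lemma 4.2 applies. Together with Hoeffding's inequality for $f$, it gives
$$\|\mathbf 1_{\pi Z_s}-\mathbf 1_{Z_s}\|\le\min\{\sqrt3\,\eta/a,\ \sqrt2\,e^{-s^2/4}\}.$$
Now $\Pi f-f=\int_{\mathbb R}(\mathbf 1_{\pi Z_s}-\mathbf 1_{Z_s})\,ds$. Using the first bound for $|s|\le4$ and the second elsewhere, we obtain
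$$\|\Pi f-f\|\le8\sqrt3\,\eta/a+\sqrt2\,e^{-4}\le14\eta/a+0.03.$$

Test with $x=\Pi^{-1}g$, and keep only the coordinates in $\mathcal J=\bigcup_{k\in\mathcal K}\mathcal J_k$. For $k\in\mathcal K$ and $j\in\mathcal J_k$, pairing with $r_k$ gives $\|h_j(T)x\|_1\ge|h_j(\lambda_k)||\langle x,r_k\rangle|$. Hence, by property 3,
$$\|\phi_T(x)\|_{\ell^2(\mathcal J)}\ge a\Big(\sum_{k\in\mathcal K}\langle x,r_k\rangle^2\Big)^{1/2}\ge a\langle x,f\rangle=a\langle g,\Pi f\rangle\ge0.06a-14\eta.$$
On the other hand, property 2 and (3) give
$$\|\phi_{T'}(g)\|^2_{\ell^2(\mathcal J)}\le\sum_{j\in\mathcal J}\|h_j(T')g\|^2=\sum_{l\notin\mathcal K}\|Q'_lg\|^2\sum_{k\in\mathcal K}b_{kl}^2\le(a/100)^2.$$
Therefore $\eta\ge0.05a-14\eta$, that is, $\eta\ge a/300$.

For small $\zeta$, Lemma 4.3 now provides simple regular graphs with $\mathrm d_*\le\delta$ and $\mathcal S_h\ge a/400\ge a_h/500$.

For diffusion wavelets, use instead (4) and $\zeta=\delta\,2^{-40K}$. This gives $\mathrm d_*\le\delta$ and $\mathcal S\ge1/1600$. Here $K=O(\ell^H)$ with $H=2^{\ell-7}$, and $\log n=O(K\log\ell)$. Thus $\log\log\log n=O(\ell)=O(\delta^{-2})$. ∎
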